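# Sharp limits to the monotone calibration of first-order mean-field games on an edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which travel costs $c(j)$ and crossing times $T(j)$, given as functions of the current $j$, can be produced on an edge by a monotone stationary first-order mean-field game (MFG). Monotone means that the Hamiltonian is $C^2$ and satisfies Lions' condition everywhere.

Suppose first that the Hamiltonian does not depend on the position. If $c$ and $T$ grow like $j^\beta$ and $j^\tau$, with $\beta,\tau>0$, then a monotone calibration requires
$$\tau\le\beta\le\big(2\sqrt{1+\tau}-\sqrt\tau\big)^2,$$
and all these exponents occur. For instance, $T=1+j$ and $c=(1+j)^k$, $k>0$, have a monotone calibration exactly when $1\le k\le 9-4\sqrt2$. The upper bound comes from a Harnack inequality for the Hamiltonian itself. With it, we characterize the piecewise power laws with strictly increasing cost that monotone games can approximate on a logarithmic scale. We also show that a strictly increasing relation $c=\Phi(T)$ has a monotone calibration for every smooth increasing $T$ if and only if $\Phi$ is affine.

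Finally, the upper bound on $\beta$ no longer holds if the two halves of the edge may carry different monotone Hamiltonians.

## 1 Introduction

In the Wardrop model [War52], an edge of a network is described by the cost of crossing it at a given current. A mean-field game (MFG) [LL07, HMC06] describes the same edge through a Hamiltonian, which determines the speed and the density of the agents as well as their cost. Al Saleh, Bakaryan, Gomes and Ribeiro [ABGR24] related the two models and posed the calibration problem: find a Hamiltonian that reproduces the data of an edge.

Much of the theory of MFGs with congestion rests on a monotonicity condition due to Lions [Lio]; see [AP18] for second-order games and [GU26] for recent first-order results. It therefore matters whether a calibration can be chosen monotone. In [ABGR24, Section 7], Lions' condition is shown to make the cost and the density nondecreasing in the current. In [ABGR24, Section 8], the cost $c=T=1+j$ is calibrated with Lagrangians of the form $m^\alpha\mathcal L(v)+g(m)$, and a numerical example gives a decreasing coupling $g$. The authors suggest that general traffic problems may need non-monotone games.

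That evidence concerns one family of Lagrangians. In fact, when the cost equals a smooth nondecreasing crossing time, the Hamiltonian associated with Hughes' pedestrian model [Hug02, BDMW14, GM23] gives a monotone calibration (see Remark 5.2). To show that non-monotone games are needed, one must exclude every monotone Hamiltonian. Work on inverse problems for MFGs, such as [LMZ23, XYL26], addresses a different question, namely the recovery of an unknown model from measurements. For general monotone Hamiltonians, we know of no earlier restriction on the data of an edge beyond the sign conditions above. This leads to the following problem.

**Problem 1.** Let the travel cost $c$ and the crossing time $T$ of an edge be given as functions of the current. Decide whether some monotone MFG produces both.

We solve Problem 1 when $T$ is a nonconstant polynomial with nonnegative coefficients, $T(0)>0$, and $c$ is a positive power of $T$. We also solve an approximate version of it for piecewise power laws. As in [ABGR24, Section 8], the edge is homogeneous, that is, the Hamiltonian does not depend on the position. This restriction is lifted only in Section 5.3.

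In Section 2, we describe the model. Section 3 contains the first main result, a Harnack inequality satisfied by every monotone Hamiltonian (Theorem 3.3). Roughly, if the cost grows like the power $b>1$ of the density, then the cost per unit of time must grow at least like any power below $4(\sqrt b-1)$. No structure, symmetry or growth assumption on the Hamiltonian is needed.

Section 4 contains the second main result. Consider piecewise power laws with strictly increasing cost, on a logarithmic scale. We prove that the only obstructions are the Harnack inequality and the requirement that the cost per unit of time be nondecreasing (Theorem 4.2).

In Section 5, we return to exact calibration. We find the positive growth exponents that monotone games allow (Theorem 5.3). For a polynomial $T$ as above, of degree $d$, and $k>0$, the pair $(T^k,T)$ has a monotone calibration if and only if
$$1\le k\le\Big(2\sqrt{1+1/d}-1\Big)^2$$
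(Corollary 5.4). Thus, on a homogeneous edge, non-monotone games are needed for data as simple as $T=1+j$ and $c=(1+j)^4$, although these data pass every local test (Remark 2.4). Next, we show that the identity $c=T$ can be relaxed to an affine relation, and to no other strictly increasing one, if all smooth increasing crossing times are to be covered (Theorem 5.5). Lastly, we show that dependence on the position removes the upper bound on $k$. For positive running costs, it does not remove the lower bound (Theorem 5.6).

We do not obtain an exact criterion for arbitrary data on a bounded range of currents. Finding one is a natural question for further work.

## 2 Monotone mean-field games in a single edge

### 2.1 States and calibration

We identify the edge with $[0,1]$ and consider $H\in C^2(\mathbb R\times(0,\infty))$. By the current method [GNP18], the stationary MFG with current $j>0$ is
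$$H(u_x,m)=0,\qquad -mD_pH(u_x,m)=j.$$
Here, $u$ is the value function and $m$ is the density. The travel cost is $u(0)-u(1)$, and the agents move with speed $j/m$. Following [ABGR24, Section 8], we take $u_x$ and $m$ constant. Remark 3.2 shows that this loses nothing in the monotone case. To avoid signs, we set
$$h(q,m)=H(-q,m),\qquad w(q,m)=-m\,h_m(q,m).$$

**Definition 2.1.** A *state* of $H$ is a triple $(c,m,j)$ of positive numbers such that
$$h(c,m)=0,\qquad m\,h_q(c,m)=j.$$
Its *crossing time* is $T=m/j=1/h_q(c,m)$, and its *running cost* is $\ell=c/T$. Given positive functions $c$ and $T$, we say that $H$ *calibrates* $(c,T)$ on a set $I$ if $(c(j),jT(j),j)$ is a state for every $j\in I$. If $I$ is not specified, then $I=(0,\infty)$.

**Definition 2.2.** The Hamiltonian $H$ is *monotone* if it satisfies Lions' condition
$$\begin{bmatrix}-\frac2mD_mH&D^2_{pm}H\\ D^2_{pm}H&2D^2_{pp}H\end{bmatrix}\ge0$$
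at every $(p,m)$. Equivalently,
$$w\ge0,\qquad h_{qq}\ge0,\qquad w_q^2\le4\,w\,h_{qq}.\tag{2.1}$$
We call $H$ *standard* if it is smooth, even in $p$, and satisfies $D^2_{pp}H>0$.

Our negative results hold for all monotone Hamiltonians, while the monotone Hamiltonians that we construct are standard. By convexity, a monotone Hamiltonian has at most one state at each density.

### 2.2 Elementary consequences of monotonicity

The following facts are elementary. The third is Lions' bound on the congestion exponent; see [AP18, (1.7)].

**Lemma 2.3.**

1. Let $H$ be monotone, with a state $(c_i,m_i,j_i)$. For any $(q,m)$, and with $J=m\,h_q(q,m)$, we have
$$(m-m_i)\,h(q,m)\le(J-j_i)(q-c_i).\tag{2.2}$$
2. Let $f(q,m)$ satisfy (2.1) on $(0,\infty)^2$, with $f_q\ge0$. If $\psi:\mathbb R\to(0,\infty)$ is smooth and convex, then $f(\psi(q),m)$ satisfies (2.1) on $\mathbb R\times(0,\infty)$.
3. Let $\gamma>1$, and let $A>0$ and $g$ be smooth, with $g'\ge0$ and $0\le -mA'/A\le4-4/\gamma$. Then $A(m)q^\gamma-g(m)$ satisfies (2.1) on $(0,\infty)^2$.

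*Proof.* By (2.1), the Jacobian of $(m,q)\mapsto(-h,mh_q)$ has a positive semidefinite symmetric part. Hence, this map is monotone, which gives (2.2).

In the second statement, the composition multiplies $w_q$ by $\psi'$. Its second derivative is $f_{qq}\psi'^2+f_q\psi''\ge f_{qq}\psi'^2$, so (2.1) is preserved.

For the third statement, let $\alpha=-mA'/A$. Then $w\ge\alpha Aq^\gamma$ and $w_q=\alpha\gamma Aq^{\gamma-1}$, and the second derivative in $q$ is $\gamma(\gamma-1)Aq^{\gamma-2}$. Thus, (2.1) follows from $0\le\alpha\gamma\le4(\gamma-1)$. ∎

For $0\le\rho<r$, we fix a smooth, even, convex and positive function $\psi_{r,\rho}$ such that $\psi_{r,\rho}''(0)>0$ and $\psi_{r,\rho}(q)=|q|-\rho$ for $|q|\ge r$. If $f$ is smooth, with $f_q>0$ and $f_{qq}>0$, then $f(\psi_{r,\rho}(p),m)$ is standard.

**Remark 2.4.** Increasing data never violate Lions' condition locally. Let $c$ and $T$ be smooth and positive on $[0,\infty)$, with $c'>0$ and $T'\ge0$ for $j>0$. Regard $c$ and $v=1/T$ as functions of $m=jT(j)$, and let a dot denote $m\,d/dm$. Then $\dot c>0$ and $v+\dot v=dj/dm>0$. The function
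$$h(q,m)=v\,(q-c)+\frac{2v+\dot v}{2\dot c}(q-c)^2$$
is strictly convex in $q$ and calibrates $(c,T)$. At $q=c$, we have $w=v\dot c>0$ and $w_q=2v$, so
$$4wh_{qq}-w_q^2=4v(v+\dot v)>0.$$
Thus, (2.1) holds strictly in a neighborhood of every state. The obstructions below are global.

## 3 Cost properties

In this section, we derive inequalities that relate different states of a monotone Hamiltonian. We write $T_i$ and $\ell_i$ for the crossing time and the running cost of the state $(c_i,m_i,j_i)$.

### 3.1 Inequalities between states

**Proposition 3.1.** Let $H$ be monotone, with two states such that $m_1<m_2$ and $c_1<c_2$. Let $c_1<q<c_2$. Then
$$-h(q,m_2)\ge\frac{j_1(q-c_1)(c_2-q)}{m_2(c_2-c_1)},\tag{3.1}$$
and, for $m_1<m<m_2$,
$$h(q,m)\left[\frac{m-m_1}{q-c_1}-\frac{m_2-m}{c_2-q}\right]\le j_2-j_1.\tag{3.2}$$
Moreover, every state with $m_3\ge m_2$ satisfies
$$\ell_3\ge\frac{j_1(c_2-c_1)}{4m_2}.\tag{3.3}$$

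*Proof.* Let $D=-h(q,m_2)$. Because $h(c_1,m_2)\le h(c_1,m_1)=0$ and $h(c_2,m_2)=0$, convexity gives $D\ge0$ and $h_q(q,m_2)\le D/(c_2-q)$. Applying (2.2) at $(q,m_2)$ with the first state, we get
$$j_1(q-c_1)\le(m_2-m_1)D+m_2D\,\frac{q-c_1}{c_2-q}\le m_2D\,\frac{c_2-c_1}{c_2-q}.$$
This is (3.1).

Next, we apply (2.2) at $(q,m)$ with each of the two states:
$$J-j_1\ge h\,\frac{m-m_1}{q-c_1},\qquad j_2-J\ge-h\,\frac{m_2-m}{c_2-q}.$$
The sum of these inequalities is (3.2).

Finally, since $h$ is nonincreasing in $m$ and convex in $q$,
$$h(q,m_2)\ge h(q,m_3)\ge\frac{q-c_3}{T_3}\ge-\ell_3.$$
Taking $q=(c_1+c_2)/2$ in (3.1), we obtain (3.3). ∎

**Remark 3.2.** The states of a monotone Hamiltonian with a given current form a convex set. To see this, take two of them, with $m_1<m_2$. Since $h_m\le0$, we have $c_1\le c_2$. If $c_1=c_2$, then $w$, and hence $w_q$, vanishes on $\{c_1\}\times[m_1,m_2]$. This gives $T_1=T_2$ and $j_1<j_2$, a contradiction. Thus, $c_1<c_2$.

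By (3.2), $h\ge0$ on one side of the segment from $(c_1,m_1)$ to $(c_2,m_2)$, and $h\le0$ on the other. So $h=0$ on this segment, and (2.2) gives $J=j_1$ there. This proves the convexity. Consequently, a nonconstant solution on a homogeneous edge has the same cost and crossing time as its average, which is a state.

### 3.2 A Harnack inequality

Now, we use (2.1) in the region where $h>0$, which contains no state. We extract a linear differential inequality from (2.1) and test it against a solution of the adjoint equation, in the spirit of the eigenfunction method of [Kap63].

**Theorem 3.3.** Let $b>1$ and $0<a<4(\sqrt b-1)$. There are constants $R>1$ and $C>0$, depending only on $a$ and $b$, with the following property. Let $H$ be monotone, let $0<m_1<m_2\le m_3$ and $q_1>0$, and set $Q(m)=q_1(m/m_1)^b$. Suppose that

1. at each density $m\in[m_1,m_2]$, $H$ has a state whose cost is at most $Q(m)$;
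2. at the density $m_3$, $H$ has a state with $c_3/m_3\ge2R\,Q(m_2)/m_2$.

Then
$$\ell_3\ge\frac{q_1}{C\,T_1}\Big(\frac{m_2}{m_1}\Big)^a.\tag{3.4}$$

*Proof.* Set $\xi=1/\sqrt b<1$ and $\kappa=\sqrt b-1>0$. Because $0<a<4\kappa$, the polynomial $\kappa\lambda^2+\xi a\lambda+\xi^2a$ has non-real roots $-\sigma\pm i\omega$, with $\omega>0$. Let
$$y_0=\pi/\omega,\qquad R=e^{y_0},\qquad\zeta(y)=e^{-\sigma y}\sin\omega y.$$
The function $\zeta$ is positive on $(0,y_0)$ and vanishes at both endpoints. Moreover,
$$\kappa\zeta''=-\xi a(\zeta'+\xi\zeta),\qquad\zeta'(0)>0>\zeta'(y_0).\tag{3.5}$$
By the first assumption and convexity,
$$0\le h(q,m)\le q\,h_q(q,m)\qquad\text{for } m\in[m_1,m_2],\ q\ge Q(m).\tag{3.6}$$

*Step 1: a linear inequality.* Let $t_2=\log(m_2/m_1)$. For $0\le y\le y_0$ and $0\le t\le t_2$, define
$$U(y,t)=h(q_1e^{y+bt},m_1e^t)\ge0.$$
In these variables,
$$q^2h_{qq}=U_{yy}-U_y,\qquad w=bU_y-U_t,\qquad qw_q=bU_{yy}-U_{yt}.$$
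By (2.1) and Cauchy's inequality, $\xi\,qw_q\le q^2h_{qq}+\xi^2w$. Since $\xi^2b=1$, the terms in $U_y$ cancel. Since $\xi b-1=\kappa$, what remains is
$$\kappa U_{yy}\le\xi\,(U_y-\xi U)_t.\tag{3.7}$$

*Step 2: growth of a weighted average.* Let
$$I(t)=\int_0^{y_0}\zeta\,(U_y-\xi U)\,dy=-\int_0^{y_0}(\zeta'+\xi\zeta)\,U\,dy.$$
We multiply (3.7) by $\zeta$ and integrate by parts twice:
$$\xi I'(t)\ge\kappa\zeta'(0)U(0,t)-\kappa\zeta'(y_0)U(y_0,t)+\kappa\int_0^{y_0}\zeta''U\,dy.$$
By (3.5), the two boundary terms are nonnegative and the last term equals $\xi aI(t)$. Hence,
$$I(t_2)\ge(m_2/m_1)^a\,I(0).\tag{3.8}$$

*Step 3: the initial value.* At $t=0$, we have $q\ge q_1\ge c_1$, so $h_q\ge1/T_1$. By (3.6),
$$U_y-\xi U=qh_q-\xi h\ge(1-\xi)\,q_1/T_1.$$
Therefore,
$$I(0)\ge(1-\xi)\frac{q_1}{T_1}\int_0^{y_0}\zeta\,dy.\tag{3.9}$$

*Step 4: the final value.* Let $Q(m_2)\le q\le RQ(m_2)$ and $J=m_2h_q(q,m_2)>0$. The second assumption gives $c_3\ge2qm_3/m_2$. In particular, $c_3>q$ and $c_3-q\ge2q(m_3-m_2)/m_2$. Using (2.2) with the state at $m_3$, and then (3.6), we get
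$$(J-j_3)(c_3-q)\le(m_3-m_2)\,h(q,m_2)\le(m_3-m_2)\frac{qJ}{m_2}\le\frac J2(c_3-q).$$
Thus, $J\le2j_3$, and
$$h(q,m_2)\le\frac{qJ}{m_2}\le\frac{2qj_3}{m_2}\le\frac{c_3j_3}{m_3}=\ell_3.$$
It follows that $I(t_2)\le\ell_3\int_0^{y_0}|\zeta'+\xi\zeta|\,dy$. Together with (3.8) and (3.9), this proves (3.4). ∎

## 4 Monotone data on a logarithmic scale

Next, we show that (3.3) and (3.4) account for all the obstructions for piecewise power laws, when the density ranges over many orders of magnitude.

**Definition 4.1.** A *profile* is a pair $(X,Y)$ of continuous functions on $[0,1]$, each with finitely many affine pieces, such that $X$ is strictly increasing. The profile is *attainable* if there are monotone Hamiltonians $H_n$ with the following property. Each $H_n$ has a state at every density $e^{ns}$, $s\in[0,1]$, and the costs $c_n(s)$ and running costs $\ell_n(s)$ of these states satisfy
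$$\frac1n\log c_n\to X,\qquad\frac1n\log\ell_n\to Y\qquad\text{uniformly on }[0,1].$$

For $b>0$, we set
$$\Lambda(b)=\min_{\gamma\ge1}\Big(\gamma b-4+\frac4\gamma\Big)=\begin{cases}4\sqrt b-4,&b\le4,\\ b,&b\ge4.\end{cases}$$
The minimum is attained at $\gamma=\max\{1,2/\sqrt b\}$.

**Theorem 4.2.** A profile $(X,Y)$ is attainable if and only if the following conditions hold.

1. $Y$ is nondecreasing.
2. If $s_1<s_2$, the graph of $X$ on $[s_1,s_2]$ lies on or below its chord, and $b$ is the slope of this chord, then
$$Y(s_2)-Y(s_1)\ge(s_2-s_1)\Lambda(b).\tag{4.1}$$

When they hold, the Hamiltonians $H_n$ can be chosen standard.

*Proof of necessity.* Let $s_1<s_2\le s_3$. For large $n$, we have $c_n(s_2)\ge2c_n(s_1)$. Since $j=m\ell/c$ at a state, (3.3) gives, in the limit,
$$Y(s_3)\ge Y(s_1)+X(s_2)-X(s_1)-(s_2-s_1).$$
Letting $s_2\downarrow s_1$, we obtain the first condition.

If $b\le1$, then $\Lambda(b)\le0$, and (4.1) follows from the first condition. Suppose that $b>1$, and let $b'=\min\{b,4\}$. Take
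$$0<a<4(\sqrt{b'}-1),\qquad s'\in(s_1,s_2),\qquad0<\varepsilon<(b'-1)(s_2-s').$$
The affine function $Z(s)=X(s_2)-b'(s_2-s)+\varepsilon$ satisfies
$$Z\ge X+\varepsilon\ \text{ on }[s_1,s_2],\qquad X(s_2)-s_2>Z(s')-s'.$$
Hence, for large $n$, Theorem 3.3 applies to $H_n$ with the exponent $b'$ and with
$$m_1=e^{ns_1},\qquad m_2=e^{ns'},\qquad m_3=e^{ns_2},\qquad q_1=e^{nZ(s_1)}.$$
Its constants do not depend on $n$. Thus,
$$Y(s_2)\ge Z(s_1)+Y(s_1)-X(s_1)+a(s'-s_1).$$
Now, $Z(s_1)-X(s_1)\ge(b-b')(s_2-s_1)$. Letting $s'\uparrow s_2$ and $a\uparrow4(\sqrt{b'}-1)$, we get (4.1), because $b-b'+4\sqrt{b'}-4=\Lambda(b)$. ∎

*Proof of sufficiency.* We look for $h$ of the form $e^{nF(s,z)}-e^{nG(s)}$, where $m=e^{ns}$ and $q=e^{nz}$. Fix
$$\Gamma\ge\max\Big\{3,\ \frac2{\sqrt{\min X'}},\ \frac{\max Y'}{\min X'}\Big\},$$
and let
$$K=\{(-\alpha,\gamma):\ 1\le\gamma\le\Gamma,\ 0\le\alpha\le4-4/\gamma\}.$$
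This set is compact and convex, and $(-1,2)$ is an interior point. We first extend $Y$ from the graph of $X$ to
$$\Omega=\{(s,z):0\le s\le1,\ z\ge X(s)\},$$
with gradient in $K$. For this, we use the classical path formula for convex Hamilton–Jacobi equations [Lio82].

*Step 1: compatibility.* For $e\in\mathbb R^2$, let $\lambda(e)=\min_{\kappa\in K}\kappa\cdot e$. For a polygonal path $\mathcal P$, let $\lambda(\mathcal P)$ be the sum of $\lambda$ over its segments. If $\mathcal P$ goes from $P$ to $P'$, then
$$\lambda(\mathcal P)\le\kappa\cdot(P'-P)\qquad\text{for all }\kappa\in K.\tag{4.2}$$
We claim that every polygonal path in $\Omega$ from $(s_1,X(s_1))$ to $(s_2,X(s_2))$ satisfies
$$\lambda(\mathcal P)\le Y(s_2)-Y(s_1).\tag{4.3}$$
If $s_2\le s_1$, this follows from (4.2) with $\kappa=(0,\Gamma)$ and the choice of $\Gamma$.

If $s_1<s_2$, consider the least concave majorant of $X$ on $[s_1,s_2]$. It agrees with $X$ at its breakpoints $s_1=r_0<\dots<r_N=s_2$, and its slopes satisfy $b_1>\dots>b_N\ge\min X'$. Let
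$$\gamma_i=\max\{1,2/\sqrt{b_i}\},\qquad\alpha_i=4-4/\gamma_i.$$
Then $(-\alpha_i,\gamma_i)\in K$ and $\gamma_1\le\dots\le\gamma_N$.

For $0<i<N$, cut the path at the first point where $s=r_i$. This point is $(r_i,X(r_i)+d_i)$ with $d_i\ge0$. Set $d_0=d_N=0$. Applying (4.2) to the $i$-th piece with $\kappa=(-\alpha_i,\gamma_i)$ and summing, we get
$$\lambda(\mathcal P)\le\sum_{i=1}^N(r_i-r_{i-1})\Lambda(b_i)+\sum_{i=1}^{N-1}d_i(\gamma_i-\gamma_{i+1}).$$
The second sum is nonpositive. The first is at most $Y(s_2)-Y(s_1)$, by (4.1) on each $[r_{i-1},r_i]$. This proves (4.3).

*Step 2: extension.* For $P\in\Omega$, let $F_0(P)$ be the supremum of $Y(s_0)+\lambda(\mathcal P)$ over all $s_0\in[0,1]$ and all polygonal paths $\mathcal P$ in $\Omega$ from $(s_0,X(s_0))$ to $P$. By (4.3), $F_0(s,X(s))=Y(s)$. Appending a vertical segment from $P$ to the graph, and using (4.3) again, shows that $F_0(P)$ is finite.

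By construction, $F_0(P')-F_0(P)\ge\lambda(P'-P)$ whenever $[P,P']\subset\Omega$. Any two points of $\Omega$ are joined in $\Omega$ by a polygonal path whose length is at most a fixed multiple of their distance. Hence, $F_0$ is Lipschitz. At an interior point of differentiability, $\nabla F_0\cdot e\ge\lambda(e)$ for all $e$, so $\nabla F_0\in K$.

On $B=\{(s,z):0\le s\le1,\ z<X(s)\}$, we set $F_0=Y(s)+z-X(s)$. Then we extend $F_0$, $X$ and $Y$ continuously, so that they are independent of $s$ for $s\le0$ and for $s\ge1$. The function $F_0$ is now Lipschitz on $\mathbb R^2$. It satisfies $\partial_zF_0\ge1$ almost everywhere, and $\nabla F_0\in K$ almost everywhere outside $B$.

*Step 3: smoothing.* Let $0<\varepsilon<1$. Let $F$ be the convolution of
$$(1-\varepsilon)F_0+\varepsilon(2z-s)$$
with a mollifier of radius $\varepsilon$, and let $B_\varepsilon$ be the closed $\varepsilon$-neighborhood of $B$. The first and second derivatives of $F$ are bounded, and $F_z\ge1+\varepsilon$ everywhere. Outside $B_\varepsilon$,
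$$\nabla F\in(1-\varepsilon)K+\varepsilon(-1,2),$$
which is a compact subset of the interior of $K$.

Since $F_0$ is Lipschitz and $F$ increases with $z$, there is $M$, independent of $\varepsilon$, such that
$$|F(s,X(s))-Y(s)|\le M\varepsilon\ \text{ on }[0,1],\qquad F(s,z)\le Y(s)+M\varepsilon\ \text{ on }B_\varepsilon.$$
Let $G(s)$ be the sum of a mollification of $Y$ of radius $\varepsilon$, the function $\varepsilon s$, and a sufficiently large fixed multiple of $\varepsilon$. Because $Y$ is nondecreasing, we obtain
$$G'\ge\varepsilon,\qquad F\le G-\varepsilon\ \text{ on }B_\varepsilon,\qquad|G-Y|\le M'\varepsilon\ \text{ on }[0,1],\tag{4.4}$$
with $M'$ independent of $\varepsilon$.

*Step 4: the Hamiltonian.* With $s=\frac1n\log m$ and $z=\frac1n\log q$, let
$$E=e^{nF(s,z)},\qquad g=e^{nG(s)},\qquad f(q,m)=E-g.$$
Write $\alpha=-F_s$, $\gamma=F_z$ and $w=-mf_m$. Then
$$q^2f_{qq}=\Big(\gamma^2-\gamma+\frac{F_{zz}}n\Big)E,\qquad w=\alpha E+G'g,\qquad qw_q=\Big(\alpha\gamma-\frac{F_{sz}}n\Big)E.$$
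We fix $\varepsilon$ and take $n$ large. Then $q^2f_{qq}\ge\varepsilon E/2$ everywhere.

Outside $B_\varepsilon$, we have $w\ge\alpha E>0$, and $4\alpha(\gamma^2-\gamma)-\alpha^2\gamma^2$ is bounded below by a positive constant. In $B_\varepsilon$, (4.4) gives $w\ge(\varepsilon e^{n\varepsilon}-\sup|\alpha|)E$, while $|qw_q|/E$ is bounded uniformly in $n$. In both regions, $f$ satisfies (2.1) for all large $n$.

The equation $F(s,z)=G(s)$ has a unique solution $z(s)$. Since $F_z\ge1$, we have $|z(s)-X(s)|\le(M+M')\varepsilon$ on $[0,1]$. Let $r=\min_{[0,1]}e^{nz(s)}$ and
$$H_n(p,m)=f(\psi_{r,0}(p),m).$$
By Lemma 2.3, $H_n$ is monotone, and it is standard. Its state at the density $e^{ns}$ has cost $e^{nz(s)}$ and running cost $qf_q=\gamma e^{nG(s)}$, with $1\le\gamma\le\Gamma$. Letting $\varepsilon\to0$ slowly enough as $n\to\infty$, we attain the profile. ∎

For a single power law, Theorem 4.2 gives the following restriction.

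**Corollary 4.3.** Let $c(m)$ and $T(m)$ be positive functions on $[m_0,\infty)$, $m_0>0$, with locally bounded logarithms. Suppose that, as $m\to\infty$,
$$\frac{\log c(m)}{\log m}\to b>0,\qquad\frac{\log T(m)}{\log m}\to\theta>0.$$
Suppose also that, for every $\bar m>m_0$, some monotone Hamiltonian has the states $(c(m),m,m/T(m))$ for all $m\in[m_0,\bar m]$. Then
$$\theta\le b\qquad\text{and}\qquad\sqrt b+\sqrt\theta\le2.$$

*Proof.* Let $H^n$ correspond to $\bar m=m_0e^n$. The Hamiltonians $H^n(p,m_0m)$ are monotone, and they attain the profile $X(s)=bs$, $Y(s)=(b-\theta)s$. By Theorem 4.2, $b-\theta\ge0$ and $b-\theta\ge\Lambda(b)$. Since $\theta>0$, the last inequality forces $b<4$, and it then reads $\theta\le(2-\sqrt b)^2$. ∎

## 5 Calibration of monotone MFGs

We now return to Problem 1, where the data must be matched exactly.

### 5.1 The admissible growth exponents

We begin with an explicit calibration.

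**Proposition 5.1.** Let $T$ be smooth, positive and nondecreasing on $[0,\infty)$. Let $c=\rho+\nu T^k$, with $\rho\ge0$, $\nu>0$ and $k\ge1$. If
$$(1+\sqrt k)^2\,\frac{jT'}{T+jT'}\le4\qquad\text{for all }j>0,\tag{5.1}$$
then a standard monotone Hamiltonian calibrates $(c,T)$.

*Proof.* The map $j\mapsto m=jT(j)$ is a diffeomorphism of $(0,\infty)$. Define $\mathcal T(m)=T(j)$, so that $m\mathcal T'/\mathcal T=jT'/(T+jT')$. Let $\gamma=1+1/\sqrt k$ and $\psi=\psi_{c(0),\rho}$, and set
$$H(p,m)=\frac\nu\gamma\left[\frac{(\psi(p)/\nu)^\gamma}{\mathcal T(m)^{1+\sqrt k}}-\mathcal T(m)^{k-1}\right].\tag{5.2}$$
At $q=c(j)$, we have $\psi/\nu=T^k$ and $\psi'=1$. Since $k\gamma=k+\sqrt k$, it follows that $h=0$ and $h_q=1/T$. Hence, $H$ calibrates $(c,T)$.

The function $\mathcal T^{k-1}$ is nondecreasing. For $A=\mathcal T^{-1-\sqrt k}$, condition (5.1) gives
$$0\le-\frac{mA'}A\le\frac4{1+\sqrt k}=4-\frac4\gamma.$$
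By Lemma 2.3, $H$ is monotone. It is standard by the choice of $\psi$. ∎

**Remark 5.2.** For $k=1$, condition (5.1) always holds. When $c=T$, formula (5.2) is, for $|p|\ge c(0)$, the known Hughes-type Hamiltonian $\frac12(p^2/\mathcal T(m)^2-1)$. The generalized Hughes Hamiltonians of [GM23], which are quadratic, also produce costs that are powers of the crossing time. In (5.2), the exponent $\gamma$ varies with $k$, which allows us to reach the bound of Corollary 4.3.

**Theorem 5.3.** Let $\beta,\tau>0$, and let $\beta^*(\tau)=\big(2\sqrt{1+\tau}-\sqrt\tau\big)^2$.

1. Suppose that $\beta\notin[\tau,\beta^*(\tau)]$. Let $c$ and $T$ be continuous and positive on $[1,\infty)$, with
$$\frac{\log c(j)}{\log j}\to\beta,\qquad\frac{\log T(j)}{\log j}\to\tau\qquad\text{as }j\to\infty.$$
Then there is a finite $\bar\jmath$ such that no monotone Hamiltonian calibrates $(c,T)$ on $[1,\bar\jmath]$.
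2. Suppose that $\beta\in[\tau,\beta^*(\tau)]$. Let $T$ be smooth and positive on $[0,\infty)$, with $0\le jT'\le\tau T$; for example, $T=(1+j)^\tau$. Then a standard monotone Hamiltonian calibrates $(T^{\beta/\tau},T)$.

*Proof.* For $m\ge m_0=T(1)$, let $j(m)$ be the smallest $j\ge1$ such that $jT(j)=m$. The function $j(m)$ is increasing and tends to infinity, and $\log m/\log j(m)\to1+\tau$. Suppose that a monotone calibration exists on every interval $[1,\bar\jmath]$. Then Corollary 4.3 applies to $c(j(m))$ and $T(j(m))$, with
$$b=\frac\beta{1+\tau},\qquad\theta=\frac\tau{1+\tau}.$$
It gives $\tau\le\beta$ and $\sqrt\beta+\sqrt\tau\le2\sqrt{1+\tau}$. This proves the first statement.

For the second, let $k=\beta/\tau\ge1$. The left-hand side of (5.1) is at most
$$(1+\sqrt k)^2\frac\tau{1+\tau}=\frac{(\sqrt\tau+\sqrt\beta)^2}{1+\tau}\le4.$$
Thus, Proposition 5.1 applies. ∎

**Corollary 5.4.** Let $T$ be a polynomial of degree $d\ge1$ with nonnegative coefficients and $T(0)>0$, and let $k>0$. A monotone Hamiltonian calibrates $(T^k,T)$ if and only if
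$$1\le k\le k_d:=\Big(2\sqrt{1+1/d}-1\Big)^2.$$

*Proof.* We have $0\le jT'\le dT$ and $k_d=\beta^*(d)/d$. Apply Theorem 5.3 with $\tau=d$ and $\beta=kd$. ∎

### 5.2 Costs that are functions of the crossing time

As $d\to\infty$, the interval $[1,k_d]$ shrinks to the point $1$. The next theorem extends this rigidity from powers to general functions. Its proof uses only three states.

**Theorem 5.5.** Let $\Phi:(0,\infty)\to(0,\infty)$ be strictly increasing. The following are equivalent.

1. For every smooth $T:[0,\infty)\to(0,\infty)$ with $T'>0$, some monotone Hamiltonian calibrates $(\Phi(T),T)$.
2. $\Phi$ is affine.

*Proof.* If $\Phi$ is affine, then $\Phi(t)=\rho+\nu t$ with $\rho\ge0$ and $\nu>0$, and we use Proposition 5.1 with $k=1$.

Suppose that $\Phi$ is not affine. Choose $t_1<t_2<t_3$ such that the points $(t_i,c_i)$, with $c_i=\Phi(t_i)$, are not collinear. The function
$$\Delta(q)=\frac{t_2-t_1}{q-c_1}-\frac{t_3-t_2}{c_3-q}$$
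does not vanish at $c_2$. Hence, we can fix $q\in(c_1,c_3)$ with $(q-c_2)\Delta(q)>0$.

For $0<\delta\le1$, let $j_i=1+(i-1)\delta$. Choose $T$ as in the first statement with $T(j_i)=t_i$, and suppose that a monotone $H$ calibrates $(\Phi(T),T)$. Then $(c_i,m_i,j_i)$, with $m_i=j_it_i$, are states of $H$.

If $q>c_2$, convexity gives $h(q,m_2)\ge(q-c_2)/t_2$. If $q<c_2$, then (3.1) gives
$$-h(q,m_2)\ge\frac{(q-c_1)(c_2-q)}{2t_2(c_2-c_1)}.$$
In both cases, $h(q,m_2)$ has the sign of $\Delta(q)$, and its absolute value has a positive lower bound independent of $\delta$ and $H$.

Now, apply (3.2) to the first and third states, with $m=m_2$. As $\delta\to0$, the bracket tends to $\Delta(q)$, while the right-hand side is $2\delta$. This is a contradiction for small $\delta$. ∎

### 5.3 Edges with microstructure

Finally, we let the Hamiltonian depend on $x\in[0,1]$, with $H(x,\cdot,\cdot)$ monotone for every $x$. Such a Hamiltonian calibrates $(c,T)$ if, for each $j>0$, there are states $(q(x),m(x),j)$ of $H(x,\cdot,\cdot)$, measurable in $x$, with
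$$c(j)=\int_0^1q(x)\,dx,\qquad T(j)=\int_0^1\frac{m(x)}j\,dx.$$
We say that $H$ has *positive running cost* if
$$\mu:=-\sup_xH(x,0,1)>0.$$
This means that the Lagrangian at unit density is bounded below by a positive constant.

**Theorem 5.6.**

1. If an $x$-dependent monotone Hamiltonian with positive running cost calibrates $(c,T)$, then $T(j)\le1/j+c(j)/\mu$.
2. Let $c$ and $T$ be smooth and positive on $[0,\infty)$. Suppose that $0\le T'\le Nc'$ and $jc'\le Nc$ for some $N>0$. Then $(c,T)$ is calibrated by a Hamiltonian with positive running cost that is standard, monotone and independent of $x$ on each half of the edge.

*Proof.* Where $m(x)\le1$, we have $m/j\le1/j$. Where $m(x)>1$, convexity and $h_m\le0$ give $qh_q\ge-h(x,0,m)\ge\mu$, so $m/j\le q/\mu$. Integrating proves the first statement.

For the second, we write $(c,T)=(c_A,T_A)+(c_B,T_B)$, where each term is calibrated by a standard monotone Hamiltonian independent of $x$. This is enough. The assumptions also hold for $(2c,2T)$, and we place the two Hamiltonians obtained for that pair on the two halves of the edge. Each is even, is strictly convex and has a state at unit density, so the running cost is positive.

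Because $T\le T(0)+Nc$ and $c\ge c(0)$, there is $\varepsilon\in(0,1/N]$ with $\varepsilon T\le c/2$. The function $\tilde c=c-\varepsilon T$ is positive and nondecreasing, and $j\tilde c'\le2N\tilde c$. Let $\eta=1/(4N)$, and choose $\delta>0$ with $\delta\,\tilde c(0)^{-\eta}<T(0)$. Define $c_B(j)$ as the unique positive solution of
$$c_B-\varepsilon\delta\,c_B^{-\eta}=\tilde c.$$
It is smooth, with $c_B\ge\tilde c$ and $0\le c_B'\le\tilde c'$. Hence, $jc_B'\le2Nc_B$. Set
$$T_B=\delta\,c_B^{-\eta},\qquad T_A=T-T_B,\qquad c_A=\varepsilon T_A.$$
Then $c_A+c_B=c$.

The function $T_B$ is nonincreasing and smaller than $T(0)$. Thus, $T_A$ is positive and nondecreasing, and Proposition 5.1 with $k=1$ calibrates $(c_A,T_A)$.

Since $jT_B'\ge-T_B/2$, the map $j\mapsto m=jT_B(j)$ is a diffeomorphism of $(0,\infty)$. Let $j(m)$ be its inverse, and set
$$H_B(p,m)=\frac{\psi_{c_B(0),0}(p)^{1+\eta}-c_B(j(m))^{1+\eta}}{(1+\eta)\delta}.$$
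This Hamiltonian is standard, and it is monotone by Lemma 2.3. At $q=c_B$, it vanishes and its derivative in $q$ is $c_B^\eta/\delta=1/T_B$. Hence, it calibrates $(c_B,T_B)$. ∎

### 5.4 Example: polynomial crossing times

Let $T$ be as in Corollary 5.4, and let $c=T^k$. For $0<k<1$, the inequality in the first part of Theorem 5.6 fails for large $j$. For $k\ge1$, the second part applies, because $T'\le c'/(kT(0)^{k-1})$ and $jc'\le kd\,c$. The existence of a monotone calibration is therefore settled as follows.

| | $0<k<1$ | $1\le k\le k_d$ | $k>k_d$ |
|---|---|---|---|
| Homogeneous edge | no | yes | no |
| Edge with microstructure and positive running cost | no | yes | yes |

For $T=1+j$, the threshold is $k_1=9-4\sqrt2\approx3.34$. The cost $(1+j)^3$ is calibrated by (5.2), with $\mathcal T(m)=(1+\sqrt{1+4m})/2$. The cost $(1+j)^4$ has homogeneous calibrations by Remark 2.4, but none of them is monotone.

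For the Bureau of Public Roads law $T=1+0.15\,j^4$ [BPR64], the threshold is $k_4=6-2\sqrt5\approx1.53$, and $\beta^*(4)\approx6.11$. Consider the cost $c=T+\epsilon T^2$, which penalizes long delays. Here, $\beta=8$. By Theorem 5.3, no monotone MFG on a homogeneous edge produces these data, however small $\epsilon>0$ is. By Theorem 5.6, two monotone half-edges in series do.
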